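\documentclass{amsart}
\usepackage{amssymb,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Tractable and Intractable Win-Lose Games]{More Tractable Win-Lose Games, and the Hardness of $K_5$-Minor-Free Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Win-lose bimatrix game, crossing number, $K_5$-minor-free, Nash equilibrium, PPAD}

\begin{abstract}
A Nash equilibrium of a win-lose bimatrix game is PPAD-hard to find in general, but is easy to find when the graph of the game is planar (Addario-Berry, Olver and Vetta, 2007). Datta and Krishnamurthy (2010) extended this to graphs whose triconnected components are planar, $K_5$ or $V_8$. These include all $K_{3,3}$-minor-free graphs and some of the $K_5$-minor-free ones.

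We give a polynomial time algorithm for a strictly larger class. The triconnected components may be planar, $K_5$ or arbitrary cubic graphs, and each block may have one further component of crossing number one. We also solve, in polynomial time, all win-lose games of crossing number at most one and all those whose directed cycles can be met by two vertices. In the other direction, we prove that the problem is PPAD-complete for $K_5$-minor-free win-lose games, even of maximum degree at most seven. It is also PPAD-complete for planar games with payoffs in $\{0,1,2\}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Every finite game has a Nash equilibrium \cite{Na51}, but finding one is PPAD-complete \cite{Pa94,DGP09}, already for two players \cite{CDT09}. Abbott, Kane and Valiant \cite{AKV05} showed that two-player games stay hard when they are \emph{win-lose}, that is, when all payoffs are $0$ or $1$. Recently Batziou, Fearnley, Ghosh and Savani \cite{BFGS26} proved hardness with at most three ones in each row and column of each payoff matrix.

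Several restrictions are known to help. Win-lose games with at most two ones in each row and column are solvable in polynomial time \cite{CLR06,CDT06}. Random win-lose games are solvable in expected polynomial time for most densities \cite{CLVZ25}. A win-lose game can also be viewed as a bipartite digraph, and Addario-Berry, Olver and Vetta \cite{AOV07} gave a polynomial time algorithm for the case where this graph is planar. The closest work to ours is the following extension of their result.

\begin{theorem}[Datta and Krishnamurthy \cite{DK10}, Theorem 4.6]\label{thm:DK}
A Nash equilibrium of a win-lose game whose triconnected components are planar, $K_5$ or $V_8$ can be found in nondeterministic logspace. If the game is moreover $K_{3,3}$-minor-free or $K_5$-minor-free, unambiguous logspace suffices.
\end{theorem}

This covers every $K_{3,3}$-minor-free game, but only part of the $K_5$-minor-free games. We enlarge the tractable class and settle the $K_5$-minor-free case.

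Our first result (Theorem~\ref{thm:main}) is a polynomial time algorithm that finds an exact equilibrium in each of the following classes of win-lose games:
\begin{enumerate}
\item games whose graph has crossing number at most one;
\item games in which, in every block, all triconnected components are planar, cubic or $K_5$, apart from at most one component of crossing number one;
\item games whose digraph can be made acyclic by deleting at most two vertices.
\end{enumerate}
Since $V_8$ is cubic, class (2) contains all the games of Theorem~\ref{thm:DK}. It also allows non-planar triconnected components of unbounded size. Our bound is polynomial time, and we do not claim logspace bounds for the larger classes.

The algorithms of \cite{AOV07,DK10} look for an undominated induced cycle. An oriented $K_{3,3}$ may have no such cycle \cite{AOV07}, so that method fails as soon as one crossing is allowed. We therefore compute more general equilibria.

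Our second result (Theorem~\ref{thm:hard}) is that finding an equilibrium of a $K_5$-minor-free win-lose game is PPAD-complete. Thus the two Kuratowski graphs behave differently: excluding $K_{3,3}$ makes the problem easy, and excluding $K_5$ does not. As $K_4$-minor-free graphs are planar, the problem for $K_h$-minor-free win-lose games is polynomial for $h\le4$ and PPAD-complete for $h\ge5$.

Along the way we prove PPAD-completeness for planar games with payoffs in $\{0,1,2\}$. For planar games that are not win-lose, Ishizuka and Kamiyama \cite{IK22} had shown that deciding the existence of a \emph{uniform} equilibrium is NP-complete.

Section~\ref{sec:outline} sketches the arguments and Section~\ref{sec:background} fixes the terminology. The algorithm is in Section~\ref{sec:algorithm} and the hardness proof is in Section~\ref{sec:hard}. Section~\ref{sec:future} lists open problems.

\section{Outline of Proof}\label{sec:outline}

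\subsection{The tractable classes}
We first discard strategies by rules that generalize the removal of weakly dominated strategies. In the graph that remains, deleting a vertex together with two of its out-neighbours never disconnects the graph. A directed face that is dominated through uncrossed arcs would give exactly such a separator. This yields a short proof of the planar theorem. When there is one crossing, it shows that either some face gives an equilibrium, or the heads of the two crossing arcs meet every directed cycle.

In the latter case we order the other vertices topologically and raise their weights greedily, as in Lemke--Howson pivoting \cite{LH64}. A greedy run can end in two ways. Binary search finds a point from which both ends can be reached, and repeating this at most linearly often gives an equilibrium. Binary search has been used in related ways for rank-one games \cite{AGMS11} and for stochastic games with small feedback vertex sets \cite{ACS14}.

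As in \cite{DK10}, we handle a separating pair by replacing one side with a directed path and then stitching. The objects we stitch are no longer cycles. We show that a planar, cubic or $K_5$ piece can supply any payoff that the rest of the game asks of that path.

\subsection{$K_5$-minor-free games}
We reduce from polymatrix games with two actions per player. A planar arrangement of small cells with payoffs $0,1,2$ performs linear arithmetic and comparisons. One closed curve passes through all the cells and forces each of them to be played. Every payoff $2$ is then simulated by four new strategies, attached to the planar graph along triangles. Attachments of this kind cannot create a $K_5$ minor.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Win-Lose Bimatrix Games}
Consider a game with rows $R$, columns $C$ and nonnegative payoff matrices $M_R,M_C$. Its \emph{graph} $G$ has vertex set $V=R\cup C$, an arc $r\to c$ when $M_R(r,c)>0$, and an arc $c\to r$ when $M_C(r,c)>0$. We write $N^+(v)$ and $N^-(v)$ for the sets of out- and in-neighbours of $v$. Planarity, minors, degree and connectivity refer to the underlying simple undirected graph. Until Section~\ref{sec:hard}, all games are win-lose.

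\begin{definition}
For $x\in\mathbb R_{\ge0}^V$, the \emph{load} of $v$ is $\ell_x(v)=\sum_{w\in N^+(v)}x_w$. The vertex $v$ is \emph{active} if $x_v>0$. A \emph{solution} is a nonzero $x\ge0$ in which every load is at most $1$ and every active vertex has load $1$.
\end{definition}

In a solution, every active vertex has an active out-neighbour. So the support contains a directed cycle, and it meets both $R$ and $C$. Normalizing $x$ on $R$ and on $C$ gives a Nash equilibrium, because loads are proportional to expected payoffs.

\begin{definition}
A directed cycle is \emph{undominated} if every vertex of $G$, on or off the cycle, has at most one out-neighbour on it. A nonempty bipartite digraph is \emph{admissible} if it has no digon (directed $2$-cycle) and every vertex has an in-neighbour.
\end{definition}

Our undominated cycles are the undominated induced cycles of \cite{AOV07}. The indicator vector of such a cycle is a solution.

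It suffices to find solutions of admissible digraphs. Indeed, a digon is a pure equilibrium, and so is an arc whose tail has no in-neighbour. If there are no arcs, every profile is an equilibrium. In all other cases, deleting the isolated vertices leaves an admissible digraph, and its solutions extend by zeros.

\subsection{Minors and Crossings}
The graph $V_8$ is the $8$-cycle with its four long diagonals. A graph is \emph{cubic} if all degrees equal $3$, and \emph{subcubic} if all are at most $3$. We use the standard fact that gluing two $K_5$-minor-free graphs along a clique gives a $K_5$-minor-free graph \cite{Wa37}. In particular, adding a vertex whose neighbours form a triangle preserves this property.

A drawing with at most one crossing can be found in polynomial time when it exists. One tries each pair of edges, routes both through a new vertex, and tests planarity.

\subsection{Triconnected Decomposition}
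In a tree decomposition, the \emph{adhesion set} of a tree edge is the intersection of its two bags. We only use adhesion sets of size at most two. The \emph{torso} at a node is the graph induced by its bag, with an edge added on each two-element adhesion set at that node. Every $2$-connected graph has such a decomposition whose torsos are its triconnected components, and it can be computed in polynomial time \cite{Tu66,HT73}.

\begin{definition}
A graph is \emph{basic} if it is planar, subcubic, or a subgraph of a subdivision of $K_5$. A tree decomposition with adhesion sets of size at most two is \emph{good} if all its torsos are basic, except possibly one that has crossing number one.
\end{definition}

Being basic and having crossing number at most one are both preserved by subgraphs and subdivisions. Hence restricting a good decomposition to an induced subgraph gives a good decomposition.

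\section{Finding a Nash Equilibrium}\label{sec:algorithm}

We begin with the rules for discarding strategies. Let $G$ be admissible. Call a nonempty set $U\subseteq V$ a \emph{retract} if for every $w\notin U$ there is $w'\in U$ with
\[
N^+(w)\cap U\subseteq N^+(w').
\]
Then $G[U]$ is admissible. For a vector supported on $U$, the load of $w$ is at most that of $w'$. Hence solutions of $G[U]$, extended by zeros, are solutions of $G$.

Call $G$ \emph{reduced} if none of the following sets is a retract different from $V$:
\begin{itemize}
\item a strongly connected component;
\item a set $V\setminus\{w\}$;
\item a set $X\cup K\cup K'$, where $1\le|X|\le3$ and $K,K'$ are components of $G-X$, possibly equal.
\end{itemize}
There are polynomially many such sets. So in polynomial time we can \emph{reduce} $G$, that is, pass to retracts until the digraph is reduced.

\begin{lemma}\label{lem:reduced}
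A reduced digraph $G$ has the following properties.
\begin{enumerate}
\item[(a)] It is strongly connected and has no cut vertex.
\item[(b)] If $G-\{s,t\}$ is disconnected, then $s$ and $t$ are not adjacent and $G-\{s,t\}$ has exactly two components. One contains $N^-(s)$ and the other contains $N^-(t)$.
\item[(c)] If $a,b$ are distinct out-neighbours of $v$, then $G-\{v,a,b\}$ has at most one component.
\item[(d)] If $N^+(v)=\{a\}$, then $N^-(a)=\{v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A strong component that no arc enters is a retract. So is $\{c\}\cup K$, whenever $K$ is a component of $G-c$ containing an in-neighbour of $c$.

(b) Put $X=\{s,t\}$. If a component $K$ contained a common in-neighbour of $s$ and $t$, then $X\cup K$ would be a proper retract. So every vertex has at most one out-neighbour in $X$. It follows that $X\cup K\cup K'$ is a retract, and hence equals $V$, whenever it contains an in-neighbour of $s$ and an in-neighbour of $t$.

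If $s\to t$, then $s$ has an in-neighbour in some component $K$, as there is no digon. Taking $K'=K$ gives a contradiction. The case $t\to s$ is symmetric. Now take any $s'\in N^-(s)$ and $t'\in N^-(t)$. Their components cover $G-X$, so they are distinct and there are no others.

(c) Put $X=\{v,a,b\}$. As there is no digon, some component $K$ of $G-X$ contains an in-neighbour of $v$. Let $w\notin X\cup K$. Its out-neighbours in $X\cup K$ lie in $X$. By bipartiteness they form a subset of $\{a,b\}\subseteq N^+(v)$ or a subset of $\{v\}$. Thus $X\cup K$ is a retract, and it equals $V$.

(d) Otherwise $V\setminus\{v\}$ is a retract.
\end{proof}

Stitching needs solutions in which one load can be lowered at will.

\begin{definition}
A solution $x$ is \emph{flexible} if it has the following two properties.
\begin{enumerate}
\item[(F1)] Every vertex of in-degree one has value $0$ or $1$.
\item[(F2)] For every active $v$ and every $\sigma\in(0,1]$, there is a vector $x'\ge0$ with the same support as $x$ in which $v$ has load $\sigma$, all other active vertices have load $1$, and all loads are at most $1$. Its entries lie in $\{0,\frac12,1,\sigma,\frac\sigma2,1-\frac\sigma2\}$.
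\end{enumerate}
Finding a flexible solution includes being able to compute $x'$ from $v$ and $\sigma$ in polynomial time.
\end{definition}

The indicator vector of an undominated cycle is flexible: give the successor of $v$ the value $\sigma$. A flexible solution of a retract, extended by zeros, is flexible in $G$.

The following four lemmas are proved in the subsections below.

\begin{lemma}\label{lem:face}
Let $G$ be reduced and drawn with at most one crossing. Let $Z$ be the set of heads of the crossing arcs, so that $|Z|\le2$. If $G-Z$ has a directed cycle, then an undominated cycle of $G$ can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:fvs}
If $G$ is admissible and $G-Z$ is acyclic for some set $Z$ with $|Z|\le2$, then a solution can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:basic}
If $G$ is admissible and basic, then a flexible solution can be found in polynomial time.
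\end{lemma}

\begin{lemma}\label{lem:stitch}
Given an admissible digraph and a good decomposition of it, a solution can be found in polynomial time.
\end{lemma}

Together they give the algorithmic result.

\begin{theorem}\label{thm:main}
An exact Nash equilibrium of a win-lose bimatrix game can be found in polynomial time if its graph satisfies one of the following conditions.
\begin{enumerate}
\item It has crossing number at most one.
\item In every block, all triconnected components are planar, cubic or $K_5$, apart from at most one component of crossing number one.
\item It can be made acyclic by deleting at most two vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the graph $G$ is admissible. In case (3), apply Lemma~\ref{lem:fvs}. In case (1), apply Lemma~\ref{lem:stitch} to the decomposition with a single bag. In case (2), reduce $G$. By Lemma~\ref{lem:reduced}(a), the result is an induced subgraph of one block. The triconnected decomposition of that block is good, so we restrict it and apply Lemma~\ref{lem:stitch}.
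\end{proof}

\begin{remark}
Undominated cycles do not suffice even for all the games of Theorem~\ref{thm:DK}. Orient $K_{3,3}$ by $a_i\to b_i$, $a_i\to b_{i+1}$ and $b_i\to a_{i+1}$, with indices modulo $3$. Every directed cycle contains two of the $b_i$, and these have a common in-neighbour. Now subdivide $b_1\to a_2$ and $b_2\to a_3$ twice each, and send an arc from the first new vertex of each path to a new sink. The result is a bipartite subdivision of $V_8$ with no undominated cycle. The point is that passing to a strong component, as is done in \cite{DK10}, can turn a $V_8$ component into a $K_{3,3}$. Theorem~\ref{thm:main} covers these games, and its proof does not use Theorem~\ref{thm:DK}.
\end{remark}

\subsection{Stitching solutions together}

\begin{proof}[Proof of Lemma~\ref{lem:stitch}]
We recurse on the number of nodes of the decomposition. Reduce $G$ and restrict the decomposition. Then repeatedly delete any leaf whose bag is contained in the neighbouring bag. The decomposition stays good.

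If one node remains, then $G$ is basic or has crossing number one. Use Lemma~\ref{lem:basic} in the first case, and Lemmas~\ref{lem:face} and~\ref{lem:fvs} in the second.

Otherwise there are at least two leaves, and each has a \emph{private} vertex, one that lies in no other bag. Choose a leaf whose torso is basic. Let $B$ be its bag and $B'$ the neighbouring bag, and put
\[
X=B\cap B',\qquad I=B\setminus X,\qquad J=V\setminus B.
\]
Both $I$ and $J$ are nonempty, and $X$ separates them. By Lemma~\ref{lem:reduced}(a,b), $X$ consists of two non-adjacent vertices $s,t$, and $I,J$ are the components of $G-X$. We name the vertices so that
\[
N^-(t)\subseteq I,\qquad N^-(s)\subseteq J.
\]

Form $G_I$ from $G[I\cup X]$ by adding a directed path from $t$ to $s$. Form $G_J$ from $G[J\cup X]$ by adding a directed path from $s$ to $t$. Each new path has one or two interior vertices, as bipartiteness requires. Let $p$ be the first interior vertex of the path in $G_I$, and $q$ the first interior vertex of the path in $G_J$. Both digraphs are admissible. The graph $G_I$ is a subdivision of the leaf's torso, so it is basic.

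To decompose $G_J$, delete the leaf and put the new path into $B'$. If no other tree edge at $B'$ has adhesion set $X$, this just subdivides an edge of the torso at $B'$. Suppose another one does. The part of the tree beyond it contains a private vertex, which lies in $J$. Since $J$ is connected, all of $J$ lies beyond that edge. Hence $B'=X$, and the new torso is a cycle. In both cases $G_J$ has a good decomposition with fewer nodes.

Use Lemma~\ref{lem:basic} to find a flexible solution $y$ of $G_I$. By (F1), $y_p\in\{0,1\}$.

\emph{Case 1: $y_p=0$.} Keep $y$ on $I\cup\{t\}$ and put $0$ on $J\cup\{s\}$. The vertices of $I\cup X$ keep their loads, and those of $J$ have load $0$. The support of $y$ contains a directed cycle. This cycle avoids $p$, so it avoids the whole interior of the new path and also $s$. Our vector is therefore nonzero, and it is a solution of $G$.

\emph{Case 2: $y_p=1$.} Following the new path shows that $s$ is active in $y$. Since $\ell_y(t)\le1$, the vertex $t$ has no active out-neighbour in $I$. Recursively find a solution $z$ of $G_J$, and let $\sigma=z_q\le1$. If $\sigma=0$, then $z$ gives a solution of $G$ by the argument of Case 1 with the sides exchanged.

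If $\sigma>0$, then $t$ is active in $z$, so it receives load $1$ from $J$. Let $y'$ be given by (F2) for $s$ and $\sigma$. Define $x$ to equal $y'$ on $I\cup\{t\}$ and $z$ on $J\cup\{s\}$. Vertices of $I$ have the same loads as in $y'$, and vertices of $J$ the same as in $z$. The vertex $t$ receives $1$ from $J$ and $0$ from $I$. The vertex $s$ receives $\sigma$ from $I$ in place of $z_q$, so $\ell_x(s)=\ell_z(s)$. Thus $x$ is a solution of $G$.

Each level makes at most one recursive call and increases the number of vertices by at most one. By (F2), it lengthens the entries of the solution by $O(1)$ bits. The running time is polynomial.
\end{proof}

\subsection{Graphs with one crossing}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Work on the sphere. A directed cycle $F$ of $G-Z$ uses no crossing arc. It therefore bounds a closed disc $\Delta$ that avoids the crossing point. The interiors of the crossing arcs lie outside $\Delta$. Their heads are not on $F$, so $Z\cap\Delta=\emptyset$.

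Suppose that an arc runs through the interior of $\Delta$. By strong connectivity, it lies on a directed walk that starts and ends on $F$ and otherwise stays in the interior. If the walk repeats a vertex, it contains a directed cycle. If not, it forms a directed cycle with one of the two paths of $F$ between its ends. In either case the new cycle bounds a disc inside $\Delta$ with fewer arcs in its interior. Repeating this, we may assume that the interior of $\Delta$ is disjoint from the drawing.

We claim that $F$ is now undominated. Suppose that $v$ has distinct out-neighbours $a,b$ on $F$. The arcs $v\to a$ and $v\to b$ are uncrossed, since $a,b\notin Z$.

If $v\notin F$, close the path $a,v,b$ by a curve through the interior of $\Delta$. No arc of $G-\{v,a,b\}$ meets the resulting simple closed curve. By bipartiteness, both paths of $F$ between $a$ and $b$ have interior vertices. These lie on opposite sides of the curve, contrary to Lemma~\ref{lem:reduced}(c).

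If $v\in F$, then one of the two arcs, say $v\to a$, is a chord of $F$, because there is no digon. Closing the chord through $\Delta$ shows in the same way that the adjacent vertices $v,a$ separate $G$. This contradicts Lemma~\ref{lem:reduced}(b).
\end{proof}

\subsection{Two feedback vertices}

\begin{proof}[Proof of Lemma~\ref{lem:fvs}]
By trying all pairs, find $Z=\{z_1,z_2\}$ such that $G-Z$ is acyclic. Number the vertices $1,\dots,n$, with $z_1=1$ and $z_2=2$, so that the arcs of $G-Z$ go from larger to smaller numbers. Give the constraint $\ell_x(k)\le1$ the index $k$ for $3\le k\le n$. Give the constraints of $z_1$ and $z_2$ the indices $n+1$ and $n+2$. Then constraint $k$ involves only variables of index less than $k$, and every variable occurs in some constraint.

\emph{Runs.} Call an index $k$ \emph{ready} at $x$ if $k\le2$ or constraint $k$ is tight. A \emph{position} is a pair $(x,j)$ such that:
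\begin{itemize}
\item $x\ge0$ satisfies all the constraints, and $x_k=0$ for $k\ge j$;
\item $j$ is ready, and so is every $k$ with $x_k>0$.
\end{itemize}
A \emph{move} from $(x,j)$, where $j\le n$, raises $x_j$ as far as the constraints allow, possibly by zero. It then chooses a tight constraint $j'$ that contains variable $j$. The new point with the index $j'>j$ is a position, since tight constraints stay tight. The new point does not depend on the choice of $j'$. A \emph{run} makes moves until the index is $n+1$ or $n+2$, and this last index is its \emph{end}.

Compute a run from $(0,1)$ and a run from $(0,2)$. The first leaves $x_2=0$, so if it ends at $n+1$, its last point is a solution. Likewise we are done if the second ends at $n+2$. Otherwise the two ends differ.

\emph{Forks.} A \emph{fork of level $i$} consists of positions $(x,i)$ and $(x,j)$ with $i<j$, and a run from each, whose ends differ. We have a fork of level $1$. In a fork of level $n+1$, the constraints of both $z_1$ and $z_2$ are tight, so $x$ is a solution. It remains to raise the level of a fork. We use the following observation.

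\smallskip
$(*)$ Two runs from one position $(x,k)$ with different ends give a fork of level greater than $k$. Indeed, follow them until they first choose different indices.
\smallskip

Take a fork of level $i\le n$, and write $x(\tau)=x+\tau e_i$, where $e_i$ is the $i$th unit vector. Let $(x(\theta),i')$ be the next position on the run from $(x,i)$. For all $\tau\in[0,\theta]$, the pair $(x(\tau),j)$ is a position. Compute a run from $(x(\theta),j)$. If its end differs from that of the run from $(x(\theta),i')$, we have a fork of higher level, directly if $i'\ne j$ and by $(*)$ if $i'=j$. Otherwise we have runs from $(x(0),j)$ and $(x(\theta),j)$ with different ends.

\emph{Binary search.} Let $D$ be a common denominator of the entries of $x$. Then $\theta\in\frac1D\mathbb Z$ and $\theta\le1$. Let $\pi=(j_0=j,j_1,\dots,j_m)$ be the index sequence of a run from some $(x(\tau),j)$. Let $T_\pi$ be the set of $\tau\in[0,\theta]$ for which $\pi$ is the index sequence of a run from $(x(\tau),j)$.

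Along $\pi$, variable $j_l$ is set to $1$ minus the current load of constraint $j_{l+1}$. So each variable is an affine function of $\tau$, with integer slope and with constant term in $\frac1D\mathbb Z$. The sum of the absolute values of the slopes starts at $1$ and at most doubles in each move. A number $\tau\in[0,\theta]$ lies in $T_\pi$ exactly when all these values are nonnegative and the final point satisfies all the constraints. Hence $T_\pi$ is a closed interval, computable from $\pi$. Its endpoints have the form $a/(Db)$ with integers $a$ and $1\le b\le2^n$. Distinct numbers of this form differ by at least $1/(D4^n)$.

Bisect $[0,\theta]$, computing a run at each midpoint and keeping two runs with different ends. After $O(n+\log D)$ steps we have sequences $\pi,\pi'$ with different ends, and points of $T_\pi$ and $T_{\pi'}$ at distance less than $1/(D4^n)$. The two intervals must then intersect. Take an endpoint $\tau$ of their intersection. Applying $(*)$ at $(x(\tau),j)$ gives a fork of level greater than $i$.

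Moves preserve a common denominator, and the choice of $\tau$ multiplies it by at most $2^n$. The level is raised at most $n$ times. Thus $\log_2D\le n^2$ throughout, and the running time is polynomial.
\end{proof}

\subsection{Flexible solutions in basic graphs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We may assume that $G$ is reduced. If $G$ is planar, Lemma~\ref{lem:face} with $Z=\emptyset$ gives an undominated cycle. This reproves the theorem of \cite{AOV07}.

\emph{Subdivisions of $K_5$.} A non-planar reduced subgraph of a subdivision of $K_5$ is the whole subdivision. We show that this cannot occur. By strong connectivity, each edge of $K_5$ is represented by a directed path. If that path has interior vertices, its head has in-degree one by Lemma~\ref{lem:reduced}(d). The edges that are not subdivided form a bipartite graph on five vertices, so there are at most six of them. Thus at least four edges are subdivided, and four branch vertices have in-degree one. But these four vertices span six edges of $K_5$, so their in-degrees sum to at least six.

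\emph{Subcubic graphs.} All in- and out-degrees are now $1$ or $2$. Such games are solved in \cite{CLR06,CDT06}, but we need the solution to be flexible.

Define a multigraph $Q$ on $V$. For each vertex $c$ with two out-neighbours $a,b$, it has an edge $ab$ with \emph{label} $c$. The components of $Q$ are paths, cycles and isolated vertices. By Lemma~\ref{lem:reduced}(d), the out-neighbour of a vertex of out-degree one is isolated in $Q$. Give the isolated vertices the value $1$ and all others the value $\frac12$. Every load is then $1$, so this is a solution.

Apply the following steps for as long as possible.
\begin{enumerate}
\item[(i)] Take a component of $Q$ with values $\frac12$, other than an odd cycle whose labels are all active. If it is a path or an even cycle, give it the values $0,1$ alternately. If it is an odd cycle, omit an edge with an inactive label, and assign $0,1,0,\dots,1,0$ along the remaining path.
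\item[(ii)] If a vertex of value $1$ has no active in-neighbour, give it the value $0$.
\end{enumerate}
Each step shrinks the support, increases no load, and preserves the loads of active vertices. The vector stays nonzero. This is clear for (i), and in (ii) the vertex concerned has an active out-neighbour. So the process ends with a solution $x$ in which the vertices of value $\frac12$ form odd cycles of $Q$ with all labels active. A vertex of in-degree one lies on no cycle of $Q$, which gives (F1).

The active vertices are of two kinds. Those of the first kind have a single active out-neighbour, of value $1$. Those of the second kind label the edges of the odd cycles with values $\frac12$. There are as many of the second kind as there are vertices of value $\frac12$. Hence there are as many of the first kind as there are vertices of value $1$. By (ii), each vertex of value $1$ has an active in-neighbour, so it has exactly one.

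Now (F2) follows. If $v$ is of the first kind, give its active out-neighbour the value $\sigma$. If $v$ is of the second kind, omit its edge from the odd cycle and assign $\frac\sigma2,1-\frac\sigma2,\dots,\frac\sigma2$ along the remaining path.
\end{proof}

\section{Hardness of $K_5$-Minor-Free Games}\label{sec:hard}

We start from the following result of Rubinstein \cite{Ru18}. For some constant $\varepsilon>0$, finding an $\varepsilon$-approximate equilibrium of a polymatrix game with two actions per player is PPAD-hard. In particular, finding an exact one is PPAD-hard.

Let $(1+t_i)/2$ be the probability of the second action of player $i$. The advantage of her first action over her second is an affine function of $t$. After clearing denominators, we see that the following problem is PPAD-hard. Given an integer $n\times n$ matrix $M$ and an integer vector $b$, find $t\in[-1,1]^n$ such that, for all $i$,
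\begin{equation}\label{eq:box}
(Mt+b)_i>0\ \Rightarrow\ t_i=-1,\qquad (Mt+b)_i<0\ \Rightarrow\ t_i=1.
\end{equation}

\begin{definition}
A \emph{system} has nonnegative variables $x$ and equally many constraints $Ax\le\mathbf1$, where $A\ge0$ has no zero column. It also has a bijection by which each variable \emph{feeds} one constraint. A \emph{solution} is a nonzero feasible $x$ in which every positive variable feeds a tight constraint.

The \emph{game} of the system has the constraints as rows and the variables as columns. Here $M_R=A$, and $M_C$ is the permutation matrix of the bijection. Its graph joins each constraint to the variables that occur in it and to the variable that feeds it.
\end{definition}

This is the familiar imitation game (see \cite{CS05}). Each of its equilibria $(\rho,x)$ gives a solution of the system. Indeed, a column in the support of $x$ feeds a row of maximum probability under $\rho$. That row is played, so it maximizes $Ax$. The maximum is positive, and we scale $x$ to make it $1$.

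The next lemma is proved in Sections~\ref{sec:cells} and~\ref{sec:layout}.

\begin{lemma}\label{lem:system}
From $M$ and $b$ one can construct in polynomial time a system with coefficients in $\{0,1,2\}$ that has the following properties.
\begin{enumerate}
\item[(a)] From any solution, a vector $t$ satisfying \eqref{eq:box} can be read off.
\item[(b)] Each variable occurs in at most five constraints, and has coefficient $2$ in at most one. If it has one such constraint, we call the variable \emph{heavy} and the constraint its \emph{home}. The coefficients in each constraint sum to at most four.
\item[(c)] The home of a heavy variable differs from the constraint it feeds. The graph stays planar when these two constraints are joined by an \emph{auxiliary edge}, for all heavy variables at once.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:hard}
Finding an exact Nash equilibrium is PPAD-complete for each of the following classes of bimatrix games, even when $M_C$ is a permutation matrix:
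\begin{enumerate}
\item planar games with payoffs in $\{0,1,2\}$;
\item $K_5$-minor-free win-lose games of maximum degree at most seven.
\end{enumerate}
\end{theorem}

\begin{proof}
Bimatrix equilibria are in PPAD \cite{Pa94}, and Lemma~\ref{lem:system} gives (1). For (2) we remove the coefficients $2$. Simulating a large payoff by several columns of equal probability is an idea from \cite{AKV05}, refined in \cite{BFGS26}. We need a version that creates no $K_5$ minor, and we build it from the oriented $K_{3,3}$.

For each heavy variable $u$, let $p$ be its home and $f$ the constraint it feeds. Add two variables $v,e$, and replace $2u$ in $p$ by $u+v$. Other occurrences of $u$ are unchanged. Add the constraints
\[
q:\ v+e\le1,\qquad r:\ u+e\le1.
\]
Now let $u$ feed $q$, let $v$ feed $r$, and let $e$ feed $f$. The game of the new system is win-lose.

Consider a solution of the new system. If $u>v$, then $q$ is tight and $r$ is violated. The case $v>u$ is symmetric, so $u=v$. Thus every old constraint has the same left side as in the old system. If $u>0$, then $e=1-u\ge\frac12$, so $f$ is tight. Finally, the old variables are not all zero. Otherwise some $e$ would be positive while the constraint it feeds had left side zero. So the old variables form a solution of the old system.

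Take the planar graph of Lemma~\ref{lem:system}(c). In it, $\{p,u,f\}$ is a triangle for each heavy $u$. Add $e$ adjacent to $p,u,f$. Then add $v$ adjacent to $p,u,e$. Then add $q$ and $r$, each adjacent to $u,v,e$. Every new vertex is attached to a triangle, so the result is $K_5$-minor-free. It contains the graph of the new game as a subgraph.

In the new game, a variable occurs in at most six constraints and feeds one. A constraint contains at most four variables and is fed by one. So all degrees are at most seven.
\end{proof}

\subsection{The cells}\label{sec:cells}
The system is a cyclic sequence of at least two \emph{cells}. The use of arithmetic and comparison gadgets follows \cite{DGP09}. A cyclic arrangement that forces all gadgets to be played is also used in \cite{BFGS26}.

Each cell has an \emph{entry} constraint, a \emph{last} variable and an \emph{output} variable. The last variable feeds the entry of the next cell. The \emph{inputs} $\alpha,\beta$ of a cell are outputs of other cells. Every output is heavy, so it lies in $[0,\frac12]$. The \emph{signal} of a variable $y$ is $\hat y=4y-1$.

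A \emph{chain cell} of length $k\in\{1,2,4\}$ has variables $y_1,\dots,y_k$ and the first $k$ of the constraints
\begin{align*}
c_1&:\ 2y_1\le1, & c_3&:\ y_2+2y_3+\alpha\le1,\\
c_2&:\ y_1+2y_2\le1, & c_4&:\ y_3+2y_4+\beta\le1.
\end{align*}
The entry is $c_1$, and $y_j$ feeds $c_{j+1}$ for $j<k$. The variable $y_k$ is both the last variable and the output. For $k=1,2,4$ we speak of a \emph{unit}, \emph{zero} and \emph{linear} cell respectively.

A \emph{comparator} has variables $a,o,h,y_1,y_2$. Its constraints are $c_1,c_2$ as above and
\[
d_0:\ a+2o\le1,\qquad d_1:\ h+\alpha\le1,\qquad d_2:\ h+y_2\le1.
\]
The entry is $d_0$. The variables $a,o,h,y_1$ feed $d_1,d_2,c_1,c_2$ respectively. The last variable is $y_2$ and the output is $o$.

\begin{lemma}\label{lem:cells}
In every solution of a cyclic sequence of cells, unit cells have output signal $1$, zero cells have output signal $0$, and linear cells have output signal $(\hat\alpha-2\hat\beta)/4$. A comparator has $\hat o=-1$ if $\hat\alpha>0$, and $\hat o=1$ if $\hat\alpha<0$.
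\end{lemma}

\begin{proof}
We first show that some entry is tight. Suppose not. Then all last variables are zero. In any cell, if $y_{j+1}=0$ and $c_{j+1}$ has no positive input, then $c_{j+1}$ has left side $y_j\le\frac12$, which forces $y_j=0$. In a comparator this gives $y_1=0$, and so $h=0$. Then $d_1$ and $d_2$ are slack, so $a=o=0$. All outputs, and hence all inputs, are therefore zero. Going backwards through each chain cell now shows that all its variables vanish. This is impossible, since a solution is nonzero.

Suppose that the entry of a chain cell is tight. As far as the cell extends, we get in turn
\[
y_1=\tfrac12,\qquad y_2=\tfrac14,\qquad y_3\in[\tfrac18,\tfrac38],\qquad y_4\ge\tfrac1{16},
\]
because each positive variable makes the next constraint tight. The equations give $\hat y_3=-\hat\alpha/2$ and $\hat y_4=-(\hat y_3+\hat\beta)/2=(\hat\alpha-2\hat\beta)/4$.

Suppose that the entry of a comparator is tight. Then $a$ or $o$ is positive, so $d_1$ or $d_2$ is tight, and $h\ge\frac12$. Hence $y_1=\frac12$ and $y_2=\frac14$. If $\alpha>\frac14$, then $d_2$ is slack and $o=0$. If $\alpha<\frac14$, then $d_1$ is slack, so $a=0$ and $o=\frac12$.

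In both types of cell, a tight entry makes the last variable positive. The next entry is then tight as well, so all entries are tight.
\end{proof}

Each cell has a plane drawing, including its auxiliary edges, in which the entry is on the left and the next entry $c^+$ is on the right. The inputs arrive from below, with $\alpha$ to the left of $\beta$, and the output is accessible from above. See Figure~\ref{fig:cells}.

For a chain cell, place $c_1,\dots,c_k,c^+$ on a horizontal line, and put $y_j$ above the auxiliary edge that follows $c_j$. For a comparator, place $d_0,d_2,h,c_1,c_2,c^+$ on the line, and put $o,y_1,y_2$ above their auxiliary edges. Draw the edge $d_2y_2$ over $y_1$, and draw the path $d_0,a,d_1,h$ below the line.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={inner sep=1.5pt,font=\small}]
\begin{scope}
\node (c1) at (0,0) {$c_1$}; \node (c2) at (1.2,0) {$c_2$};
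\node (c3) at (2.4,0) {$c_3$}; \node (c4) at (3.6,0) {$c_4$};
\node (n) at (4.8,0) {$c^+$};
\node (y1) at (0.6,0.9) {$y_1$}; \node (y2) at (1.8,0.9) {$y_2$};
\node (y3) at (3,0.9) {$y_3$}; \node (y4) at (4.2,0.9) {$y_4$};
\node (al) at (2.4,-1.6) {$\alpha$}; \node (be) at (3.6,-1.6) {$\beta$};
\draw (c1)--(y1)--(c2)--(y2)--(c3)--(y3)--(c4)--(y4)--(n);
\draw[dashed] (c1)--(c2)--(c3)--(c4)--(n);
\draw (al)--(c3); \draw (be)--(c4); \draw (y4)--(4.2,1.8);
\end{scope}
\begin{scope}[xshift=6.2cm]
\node (d0) at (0,0) {$d_0$}; \node (d2) at (1.2,0) {$d_2$};
\node (h) at (2.2,0) {$h$}; \node (k1) at (3.2,0) {$c_1$};
\node (k2) at (4.4,0) {$c_2$}; \node (m) at (5.6,0) {$c^+$};
\node (o) at (0.6,0.9) {$o$}; \node (w1) at (3.8,0.7) {$y_1$};
\node (w2) at (5,0.9) {$y_2$};
\node (a) at (0.6,-0.8) {$a$}; \node (d1) at (1.6,-0.8) {$d_1$};
\node (inp) at (1.6,-1.6) {$\alpha$};
\draw (d0)--(o)--(d2)--(h)--(k1)--(w1)--(k2)--(w2)--(m);
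\draw (d0)--(a)--(d1)--(h); \draw (inp)--(d1); \draw (o)--(0.6,1.8);
\draw (d2) to[out=55,in=145] (w2);
\draw[dashed] (d0)--(d2); \draw[dashed] (k1)--(k2)--(m);
\end{scope}
\end{tikzpicture}
\caption{A linear cell and a comparator. Auxiliary edges are dashed.}\label{fig:cells}
\end{figure}

\subsection{The planar layout}\label{sec:layout}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
We arrange the cells in an even number of horizontal \emph{layers}, numbered upwards from $0$. The top of the picture is identified with the bottom, so it lies on a cylinder. Each layer takes its inputs from the layer below. The cyclic sequence of cells runs from left to right in even layers. It runs from right to left in odd layers, where the cells are drawn as left-right mirror images.

Consecutive layers are linked at the right and left margins alternately. Each link consists of the edge from the last variable to the next entry, with its auxiliary edge drawn on the outside. We will always read the outputs of a layer in weakly increasing left-to-right order. The edges between layers then do not cross. A cylinder embeds in the plane, so this gives (c).

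Layer $0$ consists of $n$ comparators followed by a unit cell. Write $(t_1,\dots,t_n,1)$ for its list of output signals, and note that $t\in[-1,1]^n$.

Every odd layer is a \emph{copy layer}. For each output of the layer below, it has one linear cell that uses this output as both $\alpha$ and $\beta$. It therefore multiplies the list of signals by $-\frac14$. It may also contain zero cells at any places we choose.

A \emph{round} consists of a copy layer and then an even layer of linear cells. By Lemma~\ref{lem:cells}, each entry of the resulting list has the form $(2\eta-\xi)/16$. Here $\xi$ and $\eta$ are old entries or inserted zeros, read in left-to-right order. From now on we ignore positive factors common to the whole list. The pairs
\[
(\xi,\xi),\qquad(\xi,0),\qquad(0,\xi),\qquad(\xi,\eta)
\]
produce $\xi$, $-\xi$, $2\xi$ and $2\eta-\xi$ respectively.

One round can therefore delete, duplicate, negate or double one entry, while copying the others. It can halve an entry, by doubling all the others. It can also replace two neighbours $\xi,\eta$ by $2\eta-\xi$. Negating $\xi$ and halving $\eta$ beforehand, we can replace two neighbours by their sum. The usual crossover by addition and subtraction then swaps two neighbours in a constant number of rounds:
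\[
(\xi,\eta)\ \to\ (\xi,\ \xi+\eta,\ \eta)\ \to\ (-\xi,\ \xi+\eta,\ \xi+\eta,\ -\eta)\ \to\ (\eta,\xi).
\]

We can thus copy and reorder entries freely. We can also multiply an entry by any integer, by doubling and adding along its binary expansion. Hence polynomially many rounds, with lists of polynomial length, turn $(t_1,\dots,t_n,1)$ into a positive multiple of $-(Mt+b)$. A final copy layer turns this into $\gamma(Mt+b)$ for some $\gamma>0$, and makes the number of layers even. Its $i$th output is the input of the $i$th comparator of layer $0$. By Lemma~\ref{lem:cells}, the vector $t$ satisfies \eqref{eq:box} in every solution. This proves (a).

Each round performs one of the single-round operations above. So an output is read by at most four constraints besides its home, with four occurring only in a duplication. The rest of (b) is visible from the definition of the cells.
\end{proof}

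\section{Conclusion and Future Work}\label{sec:future}

Win-lose games remain solvable in polynomial time when their triconnected components are planar, cubic or $K_5$, even with one further component of crossing number one in each block. The same holds for win-lose games with at most one crossing, or with at most two feedback vertices. By contrast, $K_5$-minor-free win-lose games are PPAD-complete. Some restriction on this class, such as the one in \cite{DK10}, is therefore necessary unless PPAD is solvable in polynomial time.

Our reduction puts no bound on the crossing number. We do not know the complexity of win-lose games with two crossings, or of those embedded in the projective plane or the torus. We also leave open the case in which every triconnected component may have one crossing. Finally, it would be interesting to know whether games with one crossing can be solved in nondeterministic logspace.

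\end{document}
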